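\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Last-Play Approach to the Regret Bound for Repeatable Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A repeatable bandit is a decision model in which each machine is valued by the largest reward it can produce. Xu, Deng, and Salado showed that their upper confidence bound rule for repeatable bandits (UCBRB) has $O(\ln n)$ regret. Their proof, like the shorter textbook arguments, separates the plays into cases and adds failure probabilities over both rounds and sample sizes. Here we give a proof with no failure events, no threshold on the number of plays, and no sum over rounds. First, the rule is written down at the last play of a suboptimal machine. Next, the inequality $\ln y\le y/e$ turns this single comparison into a bound whose expectation is controlled by a harmonic sum. The argument improves the original constant, and it also covers distributions that violate the tail condition used in the original proof.
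\end{abstract}

\section{Introduction}
\label{sec:introduction}
A repeatable bandit problem (RBP) is a multi-armed bandit problem in which any reward, once seen, can be reproduced. The merit of a machine is therefore the supremum of its rewards instead of their mean. Xu et al.~\citep{xu2022} introduced RBPs as a model of verification planning and built their tree search on the UCBRB rule. Their main theorem states that, for $K>1$ machines with rewards in $[0,1]$, this rule has expected regret $O(\ln n)$ after $n$ plays.

The original proof follows the analysis of UCB1~\citep{auer2002}. It sets a threshold on the number of plays, distinguishes three reasons for playing a suboptimal machine, and bounds a triple sum. Textbook methods reduce this to two reasons and a double sum. Both versions count the rounds at which the index of the best machine is too low. We show that this count is unnecessary. The paper makes two contributions.

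First, we prove the theorem by examining one round per machine. After $t$ plays, the index of the best machine falls short of its supremum by at most $1/t$ times a random quantity of small mean. No machine has been played more than $t$ times by then, so the factor $1/t$ cancels the play count. The complete proof is one moment calculation and one chain of inequalities, and it relies on no cited result.

Second, we make the scope of the theorem precise. It is stated in~\citep{xu2022} for arbitrary distributions, while the constant in the rule is defined through a tail condition that not every distribution meets. Our argument applies to that constant whenever it exists, and it supplies a valid constant in every other case.

Section~\ref{sec:literature} describes related rules and proof methods, and Section~\ref{sec:framework} fixes the model. Section~\ref{sec:approach} states the theorem, whose full proof forms the Appendix. Section~\ref{sec:comparison} compares the proof with the existing ones, and Section~\ref{sec:conclusion} concludes.

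\section{Literature Review}
\label{sec:literature}

\subsection{Bandit Methods Based on Extreme Rewards}
Galichet et al.~\citep{galichet2013} analyzed a rule that plays the machine with the best sample minimum. Their Lemma~4.1 bounds the tail of a sample extreme by multiplying independent probabilities. Xu et al.~\citep{xu2022} quote that lemma, and the same elementary product opens the proof of our Lemma~\ref{lem:moment}. David and Shimkin~\citep{david2015} added a bonus to the sample maximum, at a confidence level fixed in advance. Balef et al.~\citep{balef2025} used the sample maximum with a squared bonus and a different notion of regret. We are not aware of a second published proof for the UCBRB rule itself.

\subsection{Proof Methods for Regret Bounds}
The standard method is due to Auer et al.~\citep{auer2002}. Bubeck and Cesa-Bianchi~\citep[Section~2.2]{bubeck2012} gave a shorter version, and Kikkawa and Ohno~\citep{kikkawa2024} formulated it for general targets, including maximal rewards. Its adaptation to the UCBRB rule is the simplest earlier argument that we know, and it serves as a benchmark in Section~\ref{sec:comparison}.

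Three ideas in our proof have precedents. First, inspecting the last play of a machine is a familiar step, usually carried out on an event where all confidence bounds hold; see Slivkins~\citep[Chapter~1]{slivkins2019}. That version suits a confidence level tuned to the horizon, which the UCBRB rule does not have. Second, the size of the shortfall of the best index is charged to the regret in analyses of the MOSS policy~\citep{audibert2009,garivier2022}. Third, Agrawal and Goyal~\citep{agrawal2013} and Honda and Takemura~\citep{honda2015} bound the time lost to underestimating the best machine by a sum of expectations indexed by its sample size. In the latter work these are exponential moments. What we add is the use of $\ln y\le y/e$ at the last play, which joins these ideas and removes the decomposition into events. We have not seen this step elsewhere.

\section{Repeatable Bandit Framework}
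\label{sec:framework}

\subsection{Repeatable Bandit Problems}
There are $K>1$ machines. The $s$th play of machine $k$ returns $X_{k,s}\in[0,1]$, where $X_{k,1},X_{k,2},\dots$ are i.i.d. Let $u_k$ be their essential supremum, so that almost surely no reward of machine $k$ exceeds $u_k$. Fix a machine $*$ with $u_*=\max_k u_k$, and put $\Delta_k=u_*-u_k$. If machine $k$ receives $n_k$ of the first $n$ plays, the expected regret bounded in~\citep{xu2022} is
\begin{equation}\label{eq:regret}
R_n=nu_*-\sum_{k=1}^K u_kE(n_k)=\sum_{k:\Delta_k>0}\Delta_kE(n_k).
\end{equation}
This is zero if all gaps vanish. So, we assume that some gap is positive and write $\delta$ for the smallest positive gap.

\subsection{The UCBRB Rule}
Given a constant $D_0>0$, put $c=4/D_0$. The rule is as follows:
\begin{itemize}
\item \textbf{Initialization}: give every machine one play;
\item \textbf{Loop}: when $t$ plays have been made, a machine with $m$ plays and largest observed reward $x^{\max}$ has the index $x^{\max}+c\ln(t)/m$. Play a machine of largest index, breaking ties arbitrarily.
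\end{itemize}
Xu et al.\ take $D_0$ to be the smallest of the tail constants of the machines. In particular, it satisfies
\begin{equation}\label{eq:tail}
P(X_{*,1}\ge u_*-\varepsilon)\ge\min(1,D_0\varepsilon)\qquad\text{for all }\varepsilon>0.
\end{equation}
The truncation at $1$ is not printed in~\citep{xu2022}, but no distribution meets the condition without it. For a uniform distribution on $[a,b]$, Eq.~\ref{eq:tail} allows $D_0=1/(b-a)$, as in their example. Table~\ref{tab:notations} collects the symbols.

\begin{table}[ht]
\centering
\caption{Summary of Notations}
\label{tab:notations}
\small
\begin{tabular}{|c|l|}
\hline
Symbol & Description\\ \hline\hline
$u_k$, $u_*$ & Supremum of machine $k$, and the largest supremum.\\
$\Delta_k$, $\delta$ & Gap $u_*-u_k$, and the smallest positive gap.\\
$n$, $n_k$ & Horizon, and the plays of machine $k$ within it.\\
$D_0$, $c$ & Constant of the rule, and $c=4/D_0$.\\
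$M_s$ & Largest of $X_{*,1},\dots,X_{*,s}$.\\ \hline
\end{tabular}
\end{table}

\section{Proposed Last-Play Approach}
\label{sec:approach}
The approach measures the error of the best machine on the scale of time. With $Y_s=e^{s(u_*-M_s)/c}$, the index of machine $*$ after $s$ of its own plays and $t$ plays in total is
\[
M_s+\frac{c\ln t}{s}=u_*-\frac{c}{s}\ln\frac{Y_s}{t}\ \ge\ u_*-\frac{c\,Y_s}{e\,s\,t}.
\]
This holds on every sample path, whether or not the index is a valid confidence bound. Applying it at the last play of each suboptimal machine gives the following result, which is proved in the Appendix.

\begin{theorem}\label{thm:main}
Let the UCBRB rule be run on $K>1$ machines with any reward distributions on $[0,1]$, and let $n\ge1$.
\begin{itemize}
\item[(a)] If $D_0$ satisfies Eq.~\ref{eq:tail}, then
\[
R_n\le\sum_{k:\Delta_k>0}\Big(\Delta_k+\frac{6\ln n+2}{D_0}\Big).
\]
\item[(b)] With no tail condition, twice this bound holds whenever $0<D_0\le P(X_{*,1}\ge u_*-\delta/2)$.
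\end{itemize}
In both cases, $R_n=O(\ln n)$.
\end{theorem}

Part (a) is Theorem~1 of~\citep{xu2022}, for the same rule and the same $D_0$. For $n\ge3$, each term is smaller than the term $8\ln(n)/D_0+(1+\pi^2/6)\Delta_k$ obtained there. The probability in part (b) is positive by the definition of $u_*$. Thus, part (b) provides a constant for every choice of distributions, including thin tails such as $P(X_{*,1}\ge1-\varepsilon)=\varepsilon^2$, for which no $D_0$ satisfies Eq.~\ref{eq:tail}.

\section{Comparison of Proofs}
\label{sec:comparison}

\subsection{Benchmark Methods}
We use two benchmarks: the original proof, and the textbook proof~\citep{bubeck2012} adapted to sample maxima. After bounding the tail of $M_s$, the textbook proof takes four steps. It defines, for each round $t$, the event that the best index is below $u_*$. It bounds the probability of this event by a union over $s\le t$. It splits the plays of machine $k$ at the threshold $c\ln(n)/\Delta_k$ and shows that each later play implies the event. Finally, it sums over $t$. The proposed proof integrates the same tail bound and replaces these four steps with Eqs.~\ref{eq:chain} and~\ref{eq:path}.

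Table~\ref{tab:comparison} lists the differences. Its last row shows when each argument still gives $O(\ln n)$ regret if $c=4/D_0$ is changed to $c=\alpha/D_0$. The two benchmarks then lead to $\sum_{t\le n}t^{2-\alpha}$ and $\sum_{t\le n}t^{1-\alpha}$. In our proof, the number $4/3$ in Lemma~\ref{lem:moment} simply becomes $\alpha/(\alpha-1)$. For sample means, the corresponding range $\alpha>1$ is usually reached by an additional peeling argument~\citep[Section~2.4.1]{bubeck2012}.

\begin{table}[ht]
\centering
\caption{Structure of the three proofs, for one suboptimal machine}
\label{tab:comparison}
\small
\begin{tabular}{|l|ccc|}
\hline
 & Original & Textbook & Proposed\\ \hline\hline
Cases for a suboptimal play & three & two & no split\\
Threshold on the play count & yes & yes & no\\
Rounds examined & all & all & one\\
Nested sums & three & two & one\\
Range of $\alpha$ & $\alpha\ge3$ & $\alpha\ge2$ & $\alpha>1$\\ \hline
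\end{tabular}
\end{table}

\subsection{Discussion}
The two remarks below are not needed for Theorem~\ref{thm:main}. First, the textbook proof gives the leading term $4\ln(n)/D_0$, and ours does too after one substitution. In Eq.~\ref{eq:chain}, use $\ln y\le y^2/(2e)$ and $t^2\ge ms$. The last term of Eq.~\ref{eq:path} becomes $\frac{c}{2e}\sum_jY_j^2/j^2$. The tail bound in Lemma~\ref{lem:moment} gives $E(Y_j^2)\le2$, so $6\ln n+2$ may be replaced by $4\ln n+3$.

Second, $D_0$ must depend on the distributions, so the theorem cannot be read as holding for one universal constant. The reason is the usual one for UCB rules that explore too little (see, e.g.,~\citep{salomon2011}). Fix any $c>0$. Let machine~1 pay $0$ with probability $q=e^{-1/(4c)}$ and $1$ otherwise, and let machine~2 always pay $1/2$. Put $\ell=\lfloor2c\ln n\rfloor+1$. With probability $q^\ell\ge q/\sqrt n$, the first $\ell$ rewards of machine~1 are all $0$. After these plays its index stays below $1/2$ up to the horizon, so it is not played again. Hence $R_n\ge q(n-\ell)/(2\sqrt n)$, which is not $O(\ln n)$.

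\section{Conclusion}
\label{sec:conclusion}
The logarithmic regret of the UCBRB rule follows from one comparison of indices per machine, the inequality $\ln y\le y/e$, and a harmonic sum. The same lines improve the original constant and apply to arbitrary distributions on $[0,1]$.

Two limitations are shared with the original theorem. First, $D_0$ is fixed before play begins. Second, the result concerns a single RBP with i.i.d.\ rewards and not the tree search built on it. Extending the argument to an estimated $D_0$ and to drifting rewards are natural directions for further work.

\section*{Appendix}

Recall that $c=4/D_0$ and $M_s=\max(X_{*,1},\dots,X_{*,s})$. For part (a), the level $v$ below is just $u_*$.

\begin{lemma}\label{lem:moment}
Suppose that a number $v$ satisfies
\begin{equation}\label{eq:level}
P(X_{*,1}<v-\varepsilon)\le e^{-D_0\varepsilon}\qquad\text{for all }\varepsilon>0.
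\end{equation}
Then $Y_s=e^{s(v-M_s)/c}$ has $E(Y_s)\le4/3$ for every $s\ge1$.
\end{lemma}

\begin{proof}
For $y>1$, independence gives $P(Y_s>y)=P\big(X_{*,1}<v-\frac{c\ln y}{s}\big)^s\le y^{-4}$. Therefore, $E(Y_s)\le1+\int_1^\infty y^{-4}\,dy=4/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $v$ satisfy Eq.~\ref{eq:level}, and let $u_k<v$. If $n_k\ge2$, consider the last of the $n_k$ plays of machine $k$. It is preceded by $t\le n$ plays, of which $m=n_k-1$ went to machine $k$ and $s\ge1$ went to machine $*$. Since the rule chose $k$, almost surely $M_s+\frac{c\ln t}{s}\le u_k+\frac{c\ln t}{m}$. Substituting $M_s=v-\frac cs\ln Y_s$ and using $\ln y\le y/e$, we get
\begin{equation}\label{eq:chain}
v-u_k\ \le\ \frac{c\ln t}{m}+\frac cs\ln\frac{Y_s}{t}\ \le\ \frac{c\ln n}{m}+\frac{c\,Y_s}{e\,s\,t}.
\end{equation}
Multiply by $m$, use $m\le t$, and bound $Y_s/s$ by the sum of all such terms:
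\begin{equation}\label{eq:path}
(v-u_k)(n_k-1)\ \le\ c\ln n+\frac ce\sum_{j=1}^n\frac{Y_j}{j}.
\end{equation}
This also holds when $n_k\le1$, as the right side is positive. Now take expectations. By Lemma~\ref{lem:moment}, $E(Y_j)/e\le 4/(3e)<1/2$, and $\sum_{j\le n}1/j\le1+\ln n$, so
\begin{equation}\label{eq:mean}
(v-u_k)\big(E(n_k)-1\big)\ \le\ c\ln n+\frac c2(1+\ln n)=\frac{6\ln n+2}{D_0}.
\end{equation}

For (a), take $v=u_*$. Eq.~\ref{eq:tail} implies Eq.~\ref{eq:level} because $\max(0,1-x)\le e^{-x}$. Summing Eq.~\ref{eq:mean} over the machines with $\Delta_k>0$ proves the bound.

For (b), take $v=u_*-\delta/2$. The probability in Eq.~\ref{eq:level} is at most $1-D_0\le e^{-D_0\varepsilon}$ for $\varepsilon\le1$, and it is zero for $\varepsilon>1$. Every positive gap satisfies $\Delta_k\le2(v-u_k)$, so Eq.~\ref{eq:mean} gives $\Delta_kE(n_k)\le\Delta_k+2(6\ln n+2)/D_0$. Summing over these machines completes the proof.
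\end{proof}

\end{document}
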